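# Lower Bounds for Variance Reduction in Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmon, Jin, Sidford and Tian solve $n\times n$ matrix games with entries in $[-1,1]$ to accuracy $\epsilon$ in time $\widetilde O(n^2+n^{3/2}/\epsilon)$. We prove matching lower bounds, up to logarithmic factors, for arbitrary randomized algorithms in two oracle models.

In the first model, the algorithm multiplies the payoff matrix or its transpose by vectors of its choice and pays $n$ for each nonzero coordinate. For $n^{-3/2}\le\epsilon\ll(n\log n)^{-1/2}$, it must either pay $\Omega(n^{3/2}/(\epsilon\sqrt{\log n}))$ or make $\Omega(n)$ calls, the order that suffices to read the matrix. Minibatched variance reduction matches this with $o(n)$ calls when $\epsilon\gg(\log n)/n$.

In the second model, the entries are $d\times d$ contractions, and applying one entry to a vector costs one unit. For $\epsilon\ll n^{-1/2}$ and $d\ge(\epsilon\sqrt n)^{-3}\log(2n)$, the complexity is $\widetilde\Theta(n^{3/2}/\epsilon)$, with no other restriction on the algorithm.

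## 1 Introduction

A matrix game is the problem
$$\min_{x\in\Delta^n}\max_{y\in\Delta^n}y^\top Ax,\qquad \max_{ij}|A_{ij}|\le1,$$
where $\Delta^n$ is the probability simplex. For dense $A$, mirror-prox [Nem04] reaches duality gap $\epsilon$ in time $\widetilde O(n^2/\epsilon)$, and sampling rows and columns [GK95] takes time $\widetilde O(n/\epsilon^2)$. Carmon, Jin, Sidford and Tian [CJST19] combine occasional exact gradients with rows and columns "sampled from the difference" between the iterate and a reference point. Their running time is
$$\widetilde O\big(n^2+n^{3/2}/\epsilon\big).\tag{1}$$

They compare this gain of $\sqrt n$ with the gain from variance reduction in finite-sum minimization, which is known to be optimal [WS16]. We ask whether (1) is optimal too.

The difficulty is that the second term dominates only when it exceeds the size of the input. A matching lower bound must show that an algorithm has to touch the same entries about $1/(\epsilon\sqrt n)$ times each. No oracle bound can show this if the algorithm may simply copy $A$. We consider two ways of excluding that strategy, and obtain (1) in both.

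### 1.1 Our approach

**Sparse products.** A *call* submits $v\in\mathbb R^n$ and receives $Av$ or $A^\top v$. Its *work* is $n\|v\|_0$, the number of entries involved. Exact gradients and minibatches of rows or columns, under any sampling rule, are computed by such calls.

Our first result (Theorem 1) holds for large $n$, a small constant $c$, and $\epsilon\le c/\sqrt{n\log n}$. Every algorithm that makes at most $cn$ calls needs work
$$\Omega\Big(\min\Big\{\frac{n^{3/2}}{\epsilon\sqrt{\log n}},\ n^3\Big\}\Big).\tag{2}$$
The limit on calls cannot be relaxed by more than a constant factor, since $n$ calls of total work $n^2$ reveal $A$. The limit still allows every row and column to be used many times.

The hard game encodes a system $(I-\rho U)x=b$ with $U$ a random unitary matrix. Its solution has squared norm about $\kappa=1/(1-\rho^2)$. The posterior mean of the solution is an explicit resolvent. We show that a stretch of adaptive calls with total work a small multiple of $n^2$ typically adds only $O(1)$ to its squared norm. So $\Omega(\kappa)$ such stretches are needed.

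**Block entries.** Sampling from the difference does not need the entries of $A$ to be scalars. It applies when they are $d\times d$ matrices and the strategies lie in $\ell_1$-sums of Euclidean balls. An *entry call* applies one $A_{ij}$ or $A_{ij}^\top$ to a vector. In this model (1) becomes a bound on entry calls that does not depend on $d$.

Our second result (Theorem 2) is that $\Omega(n^{3/2}/\epsilon)$ entry calls are necessary when $\epsilon\le c/\sqrt n$ and $d\ge(\epsilon\sqrt n)^{-3}\log(2n)$. The method of [CJST19] is within a factor $O(\log(2n))$ of this. The proof builds a dual certificate against the algorithm as it runs. A conservation law shows that the squared norm of the certificate grows by $O(1)$ per $n^2/2$ entry calls, in whatever order they are made.

Both results are oracle bounds for dense square games. They do not constrain methods that read $A$ and then factor it. For sparse matrices, the running time of [CJST19] can be improved [CJST20].

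### 1.2 Lower bounds compared with prior art

**Comparison with matrix-vector bounds.** Games can be solved with $\widetilde O(\epsilon^{-2/3})$ matrix-vector products [KOS26]. This is optimal up to logarithms for deterministic [KS26] and randomized [WF26] algorithms. Those bounds count sparse and dense products alike, so they imply only $\widetilde\Omega(n\epsilon^{-2/3})$ work. For $\epsilon\ge n^{-3/2}$ this does not exceed the input size.

**Comparison with entry and sample bounds.** Entry-query bounds [GK95, CHW12] cannot exceed $n^2$. The sample-reuse model of [JKSW25] charges for a row only the first time it is read. Our bounds concern repeated use.

**Comparison with finite-sum bounds.** Lower bounds for finite-sum saddle-point problems [HXZ24, Zho26] are Euclidean, assume a linear-span restriction, and are free to design the summands. The block-coordinate bounds of [LG26, NDP+26] also use span models, on stacked copies or disjoint pairs of blocks. Here the components are the rows, columns or entries of one dense matrix, and we make no span assumption.

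### 1.3 Additional contributions

We obtain four further results.

1. Bound (2) holds without the logarithm for $\ell_2$-$\ell_1$ games, under the same limit on calls.
2. The randomized matrix-vector bound of [WF26] improves by a factor $\log^2(1/\epsilon)\log\log(1/\epsilon)$.
3. For large block entries, the trade-off of [CJST19] between exact gradients and sampled rows and columns is optimal up to logarithms.
4. For large block entries, sampling from a distribution fixed by the entry norms gains at most a logarithm over mirror-prox.

### 1.4 Related work

Conditioning a random matrix on adaptive products is standard, both in lower bounds [BHSW20, WF26] and in message passing [BM11]. The correction $\Gamma_t$ in Section 3.2 plays the role of the Onsager term in the latter. Randomized bounds for linear systems can also be proved by Krylov simulation [CDL+23, DEM26], which counts products but does not track their sparsity.

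Averaging analytic functions over a random unitary matrix, as in Lemma 1, is familiar from scattering theory [MPS85]. Wu and Fang [WF26] also pass from linear systems to games through a rotation that flattens the entries, with the same $\sqrt{\log n}$ loss.

Our upper bounds are routine combinations of [CJST19] with known tools [JNT11, NN13]. See [PPB+24] for batching in non-Euclidean finite sums. We include them to show that the lower bounds are attained within our models.

### 1.5 Paper outline

Section 2 fixes notation. Section 3 proves two statements about random matrices, and Section 4 turns them into lower bounds for games. Section 5 contains the corollaries. Standard estimates and the minibatch upper bound are in the appendices.

## 2 Notation

**Norms and constants.** We write $|\cdot|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero coordinates, and $\|M\|$ for the operator norm. The letter $C$ denotes a universal constant that may change between uses. It never depends on the small constants $c$ and $c_0$.

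**Games.** For a payoff $f$, let $\mathrm{Gap}(x,y)=\max_{y'}f(x,y')-\min_{x'}f(x',y)$. We consider three setups.

* In an *$\ell_1$-$\ell_1$ game*, $f=y^\top Ax$ with $x,y\in\Delta^n$ and $|A_{ij}|\le1$.
* In an *$\ell_2$-$\ell_1$ game*, $x$ lies in the Euclidean unit ball instead, and the rows of $A$ have Euclidean norm at most 1.
* In an *$(n,d)$-block game*, $x$ and $y$ lie in $\mathcal B=\{x\in(\mathbb R^d)^n:\sum_j|x_j|\le1\}$ and
$$f(x,y)=\sum_{i,j}y_i^\top A_{ij}x_j-a^\top x,\qquad\|A_{ij}\|\le1.$$
The vector $a$ is known to the algorithm.

**Algorithms.** Algorithms may be randomized and adaptive, with unlimited memory and computation. An algorithm *solves* a class of games if it returns a pair with gap at most $\epsilon$ with probability at least $3/4$ on every member. Bounds on calls and work are worst-case. By truncation, we may assume that they hold on all inputs.

## 3 Lower bound framework

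### 3.1 Sparse products with a random unitary matrix

A *forward* call on $v\in\mathbb C^N$ returns $Uv$, and a *backward* call returns $U^*v$.

**Proposition 1.** *There is $c_0>0$ with the following property. Let $1/c_0\le\kappa\le c_0N$ and $\rho=\sqrt{1-1/\kappa}$. Let $U$ be a Haar unitary $N\times N$ matrix, $b$ a fixed unit vector, and $x^\star=(I-\rho U)^{-1}b$.*

*(a) We have $\mathbb E|x^\star|^2=\kappa$, and $|x^\star|^2/\kappa\in[0.98,1.02]$ with probability at least $0.99$.*

*(b) Suppose an algorithm makes at most $c_0N$ calls, and its forward calls satisfy $\sum\|v\|_0\le c_0\kappa N$. Then its output $\hat x$ satisfies $|\hat x-x^\star|\le\sqrt\kappa/100$ with probability at most $0.71$.*

The hypothesis forces $N\ge c_0^{-2}$, so $N$ is large. By fixing the random seed, we may assume that the algorithm is deterministic.

**The posterior.** We track the known part $U_t$ of $U$ and two orthogonal projections:
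$$U_t=\sum_{r\le t}u_rx_r^*,\qquad P_t=I-U_t^*U_t,\qquad P_t'=I-U_tU_t^*.$$
If call $t$ is a forward call on $v$, then $x_t$ is the normalization of $P_{t-1}v$, and $u_t=Ux_t$. If it is a backward call, then $u_t$ is the normalization of $P'_{t-1}v$, and $x_t=U^*u_t$.

A call whose projection is zero has a known answer, and we delete it. We then pad with backward calls so that there are exactly $q=\lfloor c_0N\rfloor$ calls. Both $(x_t)$ and $(u_t)$ are orthonormal sequences.

Let $\mathcal F_t$ be the history after $t$ calls. By invariance of Haar measure and induction, given $\mathcal F_t$, the matrix $U-U_t$ is a uniformly random isometry from $\operatorname{ran}P_t$ onto $\operatorname{ran}P_t'$. In particular, given $\mathcal F_{t-1}$:

* in a forward call, $x_t$ is fixed and $u_t$ is a uniform unit vector in $\operatorname{ran}P'_{t-1}$;
* in a backward call, $u_t$ is fixed and $x_t$ is a uniform unit vector in $\operatorname{ran}P_{t-1}$.

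These spaces have dimension at least $N/2$. Define
$$R_t=(I-\rho U_t)^{-1},\qquad\Lambda_t=R_t+R_t^*-I,\qquad\xi_t=R_tb.$$

**Lemma 1.** *We have $R_t=\mathbb E[(I-\rho U)^{-1}\mid\mathcal F_t]$, and $\Lambda_t$ is a positive semidefinite martingale. Moreover,*
$$|P_t\xi_t|^2\le b^*\Lambda_tb,\qquad\operatorname{tr}(R_tP_t'R_t^*)\le\operatorname{tr}\Lambda_t,$$
*and every unit $u\in\operatorname{ran}P_t'$ satisfies $|P_tR_tu|\le1$ and $|R_tu|^2\le\kappa$.*

*Proof.* Put $Z=U-U_t$. For $|\omega|\le1$, the matrix $U_t+\omega Z$ is a contraction. So $\omega\mapsto(I-\rho(U_t+\omega Z))^{-1}$ is analytic on a neighborhood of the closed unit disc. The conditional law of $Z$ is invariant under multiplication by a phase. The mean value property gives the first claim.

Using $\rho U_tR_t=\rho R_tU_t=R_t-I$, we get
$$\Lambda_t=R_t^*(I-\rho^2U_t^*U_t)R_t=R_t(I-\rho^2U_tU_t^*)R_t^*.\tag{3}$$
The first middle factor dominates both $P_t$ and $I/\kappa$, and the second dominates $P_t'$. Finally, a unit $u\in\operatorname{ran}P'_t$ has $u^*R_t=u^*$, so $u^*\Lambda_tu=1$. The stated inequalities follow. ∎

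Let $\chi_t$ be the indicator that $\operatorname{tr}\Lambda_r\le100N$ and $b^*\Lambda_rb\le100$ for all $r<t$. It is predictable, that is, $\mathcal F_{t-1}$-measurable. Since $\Lambda_0=I$, the maximal inequality gives $\Pr(\chi_q=1)\ge0.98$.

**The effect of one call.** Set
$$a_t=x_t^*\xi_{t-1},\qquad\gamma_t=x_t^*\xi_t,\qquad\beta_t=\rho P_{t-1}R_{t-1}u_t.$$
Lemma 1 gives $|\beta_t|\le\rho$. The resolvent identity gives
$$\xi_t-\xi_{t-1}=\rho\gamma_tR_{t-1}u_t,\qquad a_t=(1-x_t^*\beta_t)\gamma_t.\tag{4}$$
In a forward call, $a_t$ is predictable.

**Lemma 2.** *Suppose $\chi_t=1$, and condition on $\mathcal F_{t-1}$. A forward call has $\mathbb E|\xi_t-\xi_{t-1}|^2\le C|a_t|^2$. A backward call has $\mathbb E|\gamma_t|^2\le C/N$ and $\mathbb E|\xi_t-\xi_{t-1}|^2\le C\kappa/N$.*

*Proof.* In both cases, $s=x_t^*\beta_t$ is the inner product of a uniform unit vector with a fixed vector of norm at most 1. Hence $\Pr(|s|>1/2)\le(3/4)^{N/2-1}\le N^{-4}$. Also $|1-s|\ge1-\rho\ge1/(2\kappa)$. By (4),
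$$|\gamma_t|^2\le|a_t|^2\big(4+4\kappa^2\mathbf 1_{\{|s|>1/2\}}\big).$$
We always have $|R_{t-1}u_t|^2\le\kappa\le N$. In a forward call, Lemma 1 gives $\mathbb E|R_{t-1}u_t|^2\le200$. In a backward call, it gives $|a_t|^2\le100$ and $\mathbb E|a_t|^2\le200/N$. Substituting into (4) proves the lemma. ∎

**Many sparse calls.** It remains to bound $\sum|a_t|^2$ over the forward calls. The next lemma is the only place where sparsity is used. It says that the fresh directions $\beta_t$ stay far from everything that a stretch of sparse calls can span.

We realize the history using independent standard complex Gaussian vectors $g_1,g_1',\dots,g_q,g_q'$. In a backward call, $x_t$ is the normalization of $P_{t-1}g_t$. In a forward call, $u_t$ is the normalization of $P'_{t-1}g_t'$. This does not change the law of the history. For $\tau<q$ and $J\subseteq[N]$, let $\Pi_{\tau,J}$ be the orthogonal projection onto
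$$S_{\tau,J}=P_\tau\big(\mathbb C^J+\operatorname{span}\{g_1,\dots,g_q\}\big).$$

**Lemma 3.** *There is a universal $p>0$ such that, if $q\le pN$, the following holds with probability at least $0.99$. For all $\tau<q$, all $|J|\le pN$ and all $\omega\in\mathbb C^q$,*
$$\Big|\Pi_{\tau,J}\sum_{t>\tau,\ t\text{ forward}}\omega_t\beta_t\Big|\le\frac{|\omega|}2.$$

*Proof.* Fix $\tau$ and $J$. Condition on all the $g_t$ and on $g'_1,\dots,g'_\tau$. This fixes $S_{\tau,J}$, which has dimension at most $2pN$.

Fix unit vectors $z\in S_{\tau,J}$ and $\omega$. For a forward call $t>\tau$, Lemma 1 shows that $\operatorname{Re}(\omega_tz^*\beta_t)$ is a real linear functional of $u_t$ with norm at most $|\omega_t|$, determined by the past. The vector $u_t$ is conditionally uniform on the unit sphere of a real space of dimension at least $N$. So the conditional moment generating function of this term is at most $\exp(\lambda^2|\omega_t|^2/(2N))$. Therefore the sum of these terms exceeds $1/4$ with probability at most $e^{-N/32}$.

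Take $1/4$-nets for $z$ and $\omega$. They contain at most $9^{6pN}$ pairs, and the operator norm is at most twice the maximum over these pairs. There are at most $N(e/p)^{pN}$ choices of $(\tau,J)$. For small $p$ and large $N$, a union bound finishes the proof. ∎

From now on we take $c_0\le p$.

**Lemma 4.** *There is a universal $C_1$ such that, with probability at least $0.96$, we have $\chi_q=1$ and $\sum_{t\text{ forward}}|a_t|^2\le C_1c_0\kappa$.*

*Proof.* Split the calls greedily into consecutive intervals. An interval starts with one call and is extended as long as its total forward sparsity stays at most $pN$. Any two consecutive intervals have total forward sparsity above $pN$. So there are at most $2c_0\kappa/p+1$ intervals.

For an interval $\mathcal I$, put
$$m_{\mathcal I}=\sum_{t\in\mathcal I,\ t\text{ backward}}\chi_t\gamma_t\beta_t.$$
The vectors $\gamma_t\beta_t=P_{t-1}(\xi_t-\xi_{t-1})$ are martingale differences. The type of call $t$ and the index of its interval are predictable. By Lemma 2, $\mathbb E\sum_{\mathcal I}|m_{\mathcal I}|^2\le Cq/N\le C$.

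Thus, with probability at least $0.96$, we have $\chi_q=1$, the conclusion of Lemma 3, and $\sum_{\mathcal I}|m_{\mathcal I}|^2\le C$. Assume all three.

An interval with a single call contributes at most $|P_{t-1}\xi_{t-1}|^2\le100$. Consider any other interval $\mathcal I$. Let it begin at $\tau+1$, and let $J$ be the union of the supports of its forward calls, so that $|J|\le pN$. Since
$$P_{t-1}=P_\tau-\sum_{\tau<r<t}x_rx_r^*,$$
induction shows that $x_t\in S_{\tau,J}$ for all $t\in\mathcal I$.

We have $P_{r-1}x_t=x_t$ for $r\le t$, and $P_{r-1}x_t=0$ for $r>t$. So (4) gives
$$\gamma_t=x_t^*\Big(P_\tau\xi_\tau+\sum_{r\in\mathcal I}\gamma_r\beta_r\Big)\qquad(t\in\mathcal I).$$
The vector in parentheses does not depend on $t$. Let $\gamma_{\mathcal I}=(\gamma_t)_{t\in\mathcal I}$. Bessel's inequality and Lemma 3 yield
$$|\gamma_{\mathcal I}|\le10+\tfrac12|\gamma_{\mathcal I}|+|m_{\mathcal I}|.$$
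Since $|a_t|\le2|\gamma_t|$, the interval contributes at most $C(1+|m_{\mathcal I}|^2)$. Summing over intervals and using $c_0\kappa\ge1$ proves the lemma. ∎

*Proof of Proposition 1.* (a) Identity (3), applied to $U$ itself, gives
$$|x^\star|^2/\kappa=1+2\operatorname{Re}\sum_{k\ge1}\rho^k\,b^*U^kb.$$
By phase invariance, the terms are centered and uncorrelated. By conjugation invariance, we may take $b$ uniform on the sphere. The identity $\mathbb E|\operatorname{tr}U^k|^2=\min\{k,N\}$ [DE01] then gives
$$\mathbb E|b^*U^kb|^2=\frac{\min\{k,N\}+N}{N(N+1)}\le\frac2N.$$
So $|x^\star|^2/\kappa$ has mean 1 and variance at most $4\kappa/N\le4c_0$. Chebyshev's inequality proves (a).

(b) Let $\chi_t'$ be $\chi_t$ times the indicator that $\sum_{r\le t,\ r\text{ forward}}|a_r|^2\le C_1c_0\kappa$. It is predictable, so Lemma 2 gives
$$\mathbb E\Big|\sum_t\chi_t'(\xi_t-\xi_{t-1})\Big|^2\le Cc_0\kappa+\frac{C\kappa q}N\le Cc_0\kappa.$$
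By Lemma 4 and Markov's inequality, the event $\mathcal E=\{|\xi_q|\le\sqrt\kappa/100\}$ has probability at least $0.95$ when $c_0$ is small.

Let $\pi$ be the probability that $\mathcal E$, the event in (a), and $|\hat x-x^\star|\le\sqrt\kappa/100$ all hold. Let $e=\hat x/|\hat x|$, with $e=0$ if $\hat x=0$. When all three events hold, $\operatorname{Re}(e^*x^\star)\ge0.96\sqrt\kappa$.

Both $\mathcal E$ and $e$ are $\mathcal F_q$-measurable, and $\xi_q=\mathbb E[x^\star\mid\mathcal F_q]$. Using Cauchy–Schwarz on the remaining part of $\mathcal E$, we get
$$0.01\sqrt\kappa\ \ge\ \mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{Re}(e^*x^\star)\big]\ \ge\ \big(0.96\pi-\sqrt{1-\pi}\big)\sqrt\kappa.$$
Hence $\pi<0.65$, and the success probability is at most $0.65+0.05+0.01$. ∎

### 3.2 Entry products with a Gaussian matrix

Let $N=nd$. Let $G\in\mathbb R^{N\times N}$ have independent $\mathcal N(0,1/N)$ entries, and view it as an $n\times n$ array of $d\times d$ blocks. Fix a unit vector $b$ with $|b_j|^2=1/n$ for every block $j$.

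**Proposition 2.** *There is a universal $C_2$ with the following property. Let $\ell\ge1$ be an integer and let $d\ge C_2\ell^2\log(2n)$. If an algorithm makes at most $\ell n^2$ entry calls to $G$, then with probability at least $0.9$ its output $x\in\mathbb R^N$ satisfies*
$$b^\top x\le C_2\sqrt\ell\,|Gx|+\frac{C_2\ell}{\sqrt d}\,|x|.$$

*Proof.* Assume that the algorithm is deterministic. Append $n^2$ calls that apply each $G_{ij}$ to $x_j$. There are now at most $T=2\ell n^2$ calls, and we freeze all processes after the last one.

**The posterior.** Let
$$B=\begin{pmatrix}0&G^\top\\-G&0\end{pmatrix}.$$
It acts on $2n$ blocks, $n$ for each player. An *arc* is an ordered pair $(v,w)$ of blocks belonging to different players. A call on $(v,w)$ applies $B_{wv}$ to a vector $u_t$ in block $v$.

After orthogonalizing and deleting redundant calls, we may assume that the call vectors on each arc are orthonormal. Let $Q_{vw}(t)$ be the projection onto the span of those used on $(v,w)$ up to time $t$.

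Since $B_{wv}=-B_{vw}^\top$, the new information in a call on $(v,w)$ is
$$\zeta_t=(I-Q_{wv}(t-1))B_{wv}u_t,$$
a vector in block $w$. Regard $u_t$ and $\zeta_t$ as vectors in $\mathbb R^{2N}$, and set
$$B_t=\sum_{s\le t}(\zeta_su_s^\top-u_s\zeta_s^\top),\qquad\Gamma_t=I-\frac1n\sum_{s\le t}u_su_s^\top.$$
By induction,
$$(B-B_t)_{wv}=(I-Q_{wv}(t))\,B_{wv}\,(I-Q_{vw}(t)).$$
Orthogonal components of a Gaussian matrix are independent. So, given the past, $\zeta_t$ is a centered Gaussian vector with covariance $(I-Q_{wv}(t-1))/N$ on block $w$. On block $v$, the matrix $I-\Gamma_t$ is the average of the $n$ projections $Q_{vw}(t)$.

**The certificate.** Define
$$\varphi_0=(b,0),\qquad\gamma_t=u_t^\top\varphi_{t-1},\qquad\varphi_t=\varphi_{t-1}-\gamma_t\zeta_t,\qquad r_t=(B_t+\Gamma_t)\varphi_t-\varphi_0.$$
Let $z=(x,0)$. The appended calls ensure that $B_Tz=Bz$ and $\Gamma_Tz=0$. Since $B_T$ is skew-symmetric,
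$$b^\top x=-\varphi_T^\top Bz-r_T^\top z\le|\varphi_T|\,|Gx|+|r_T|\,|x|.\tag{5}$$
It remains to bound $|\varphi_T|$ and $|r_T|$.

**A conservation law.** Define
$$E_{vw}(t)=\sum_{s\le t\text{ on }(v,w)}\gamma_s^2,\qquad m_w(t)=|\varphi_{0,w}|^2+\frac1n\sum_vE_{vw}(t),\qquad\mu=\frac{51\ell}n.$$
Suppose that
$$\sigma_{vw}(s):=m_v(s)+\frac1n-E_{vw}(s)\ge0\quad\text{for all arcs and all }s\le t.\tag{6}$$
We claim that then $m_w(t)\le\mu$ for every $w$.

By the definitions, at every time,
$$\frac1n\sum_{(v,w)}\sigma_{vw}=\sum_vm_v+2-\Big(\sum_wm_w-1\Big)=3.$$
Consider a window of at most $\lfloor n^2/2\rfloor+1$ consecutive calls that ends by time $t$. Let $F$ be the set of arcs it uses, and let $\Delta$ denote the increase over the window.

On $F$, inequality (6) gives $\Delta E_{vw}\le\sigma_{vw}+\Delta m_v$, with $\sigma_{vw}$ evaluated at the start of the window. Off $F$, we have $\Delta E_{vw}=0$. Hence, coordinatewise,
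$$\Delta m\le\nu+M\Delta m,\qquad\nu\ge0,\qquad\|\nu\|_1\le3,\qquad M_{wv}=\tfrac1n\mathbf 1_{\{(v,w)\in F\}}.$$

The column sums of $M$ are at most 1. A two-arc path from $v$ is determined by its second arc, and that arc does not leave $v$. So $F$ contains at most $|F|-1\le n^2/2$ such paths, and the column sums of $M^2$ are at most $1/2$. Iterating the inequality once gives
$$\|\Delta m\|_1\le6+\tfrac12\|\Delta m\|_1,\qquad\text{so}\qquad\|\Delta m\|_1\le12.$$
At most $4\ell$ windows cover all the calls, so $\sum_vm_v(t)\le49\ell$. By (6) again, $m_w(t)\le(2+\sum_vm_v(t))/n\le\mu$. This proves the claim.

**The size of the certificate.** For each arc, let
$$Y_{vw}(t)=\varphi_{0,v}-\sum_{s\le t\text{ into }v}\gamma_s(I-Q_{vw}(s-1))\zeta_s.$$
Consider a call $s'\le t$ on $(v,w)$. The projection in this sum fixes $u_{s'}$ when $s<s'$ and annihilates it when $s>s'$. So $u_{s'}^\top Y_{vw}(t)=\gamma_{s'}$, and Bessel's inequality gives $E_{vw}(t)\le|Y_{vw}(t)|^2$.

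Both $Y_{vw}(t)$ and $\varphi_{t,v}$ start at $\varphi_{0,v}$. Their increments are conditionally centered Gaussian, with covariance at most $(m_v(t)-m_v(t-1))I/d$. Apply Lemma 5 of Appendix A with $\delta=1/(3n\mu)$ to these $2n^2+2n$ processes. For large $C_2$, with probability at least $0.99$, all arcs and times satisfy
$$m_v(t)\le\mu\quad\Longrightarrow\quad\max\big\{|Y_{vw}(t)|^2,\ |\varphi_{t,v}|^2\big\}\le m_v(t)+\frac1n.$$

On this event, (6) holds at all times, by induction. Indeed, a call on $(v,w)$ leaves $m_v\le\mu$ unchanged, so the display gives (6) for that arc. The other $\sigma$'s do not decrease.

A chi-square bound also gives $|\zeta_t|^2\le2/n$ for all $t$, except with probability $Te^{-d/8}\le0.01$. So with probability at least $0.98$, at all times,
$$E_{vw}(t)\le2\mu,\qquad|\varphi_{t,v}|^2\le2\mu,\qquad|\zeta_t|^2\le2/n.\tag{7}$$
In particular, $|\varphi_T|^2\le4n\mu=204\ell$.

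**The residual.** We have $r_0=0$ and $u_t^\top\zeta_t=0$. Expanding the definitions gives
$$r_t-r_{t-1}=\gamma_t(I-\Gamma_{t-1}-B_{t-1})\zeta_t-(\zeta_t^\top\varphi_{t-1})u_t+\gamma_t\Big(|\zeta_t|^2-\frac1n\Big)u_t.\tag{8}$$
Stop before call $t$ if (7) has already failed, or if the call would make some $E_{vw}$ exceed $2\mu$. This rule is predictable, because $\gamma_t$ is. We bound the martingale part and the drift of the stopped process.

Let $T_w$ be the total number of calls on arcs into or out of $w$, so that $\sum_wT_w\le2T$. By (7) and orthonormality on each arc, the block column $w$ of $B_{t-1}$ has squared Frobenius norm at most $4T_w/n$. For $I-\Gamma_{t-1}$, the same quantity is at most the trace on block $w$, hence at most $T_w/n$. Also, the conditional variance of $|\zeta_t|^2$ is at most $2/(nN)$.

So for a call into $w$, the conditional variance of (8) is at most
$$C\Big(\frac{\gamma_t^2T_w}{nN}+\frac\mu N\Big).$$
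The sum of $\gamma_t^2$ over calls into $w$ is at most $2n\mu$. The conditional variances therefore sum to at most $C\mu T/N$ on every path.

Only the last term of (8) has nonzero conditional mean. For a call on $(v,w)$, that mean is $-\gamma_t\theta_tu_t/n$, where $\theta_t=\operatorname{rank}Q_{wv}(t-1)/d\le1$. In each block $v$, the total drift is an average over its $n$ outgoing arcs. By convexity and orthonormality, the squared norm of the total drift is at most
$$\frac1n\sum_{(v,w)}\ \sum_{t\text{ on }(v,w)}\gamma_t^2\theta_t^2\ \le\ \frac{2\mu}{nd}\sum_{(v,w)}\operatorname{rank}Q_{wv}(T)\ \le\ \frac{2\mu T}N.$$

Finally, $\mu T/N=102\ell^2/d$. By Markov's inequality, (7) and $|r_T|\le C\ell/\sqrt d$ hold together with probability at least $0.9$. Substituting into (5) completes the proof. ∎

## 4 Application to matrix games

### 4.1 $\ell_1$-$\ell_1$ and $\ell_2$-$\ell_1$ games

**Theorem 1.** *There is $c>0$ such that the following holds for all $n\ge1/c$ and every algorithm that makes at most $cn$ calls.*

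*(a) If it solves $n\times n$ $\ell_1$-$\ell_1$ games to accuracy $\epsilon\le c/\sqrt{n\log n}$, its work is at least*
$$c\min\Big\{\frac{n^{3/2}}{\epsilon\sqrt{\log n}},\ n^3\Big\}.$$

*(b) If it solves $n\times n$ $\ell_2$-$\ell_1$ games to accuracy $\epsilon\le c/\sqrt n$, its work is at least $c\min\{n^{3/2}/\epsilon,\ n^3\}$.*

*Proof.* Let $N=\lfloor n/4\rfloor$ and $b=e_1$. Take $U$, $\rho$ and $x^\star$ as in Proposition 1, with $\kappa$ chosen below. Let $H$ be the unitary Fourier matrix, and put
$$W=H(I-\rho U),\qquad r=2\sqrt{N\kappa},\qquad h=Hb/r.$$

Let $x^1,\dots,x^4$ be the first four groups of $N$ coordinates of $x\in\mathbb R^n$, and define $\Phi x=x^1-x^2+\mathrm i(x^3-x^4)$. The map $\Phi$ does not increase the number of nonzero coordinates. It sends $\Delta^n$ onto the unit $\ell_1$ ball of $\mathbb C^N$, viewed as $\mathbb R^{2N}$.

On the event in Proposition 1(a), this ball contains $x^\star/r$, so $W\Phi x=h$ has a solution in $\Delta^n$. Since $\|W^{-1}\|\le2\kappa$, every $x$ satisfies
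$$|r\Phi x-x^\star|\le2\kappa r\,|W\Phi x-h|.\tag{9}$$

(a) Let $L=4\sqrt{(\log N)/N}$, and define $A$ by
$$y^\top Ax=L^{-1}\operatorname{Re}\big[(\Phi y)^*\big(W\Phi x-(\mathbf 1^\top x)h\big)\big].$$
Each entry of the Haar matrix $HU$ has squared modulus above $s$ with probability $(1-s)^{N-1}$. So with probability at least $0.99$, all its entries have modulus at most $L/2$. The entries of $H$ and $h$ have modulus at most $N^{-1/2}$, so $|A_{ij}|\le1$ on this event.

For $x\in\Delta^n$,
$$\max_{y\in\Delta^n}y^\top Ax\ge\frac{|W\Phi x-h|}{L\sqrt{2N}},$$
and the left side is zero if $W\Phi x=h$. Thus, with probability at least $0.98$, $A$ is a valid game of value zero. By (9), any pair with gap at most $\epsilon$ then satisfies
$$|r\Phi x-x^\star|\le23\,\kappa\epsilon\sqrt{N\log N}\cdot\sqrt\kappa.$$
Choose
$$\kappa=\min\Big\{c_0N,\ \frac1{2300\,\epsilon\sqrt{N\log N}}\Big\}.$$
For small $c$ we have $\kappa\ge1/c_0$. A solver therefore estimates $x^\star$ to within $\sqrt\kappa/100$ with probability at least $0.98\cdot0.75>0.71$.

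A call $Av$ is simulated by one forward call on $\Phi v$, and a call $A^\top v$ by one backward call. For small $c$ we have $cn\le c_0N$. By Proposition 1(b), the work must exceed $n\cdot c_0\kappa N$, which is the claimed bound.

(b) Let $\Psi x=x^1+\mathrm ix^2$, and define
$$y^\top Ax=-\tfrac13\operatorname{Re}\big[(\Psi x)^*\big(W\Phi y-(\mathbf 1^\top y)h\big)\big].$$
The rows of $A$ have norm at most 1. For $y\in\Delta^n$, we have $\min_{|x|\le1}y^\top Ax=-|W\Phi y-h|/3$. So the value is zero with probability at least $0.99$. By (9), a gap of at most $\epsilon$ then gives
$$|r\Phi y-x^\star|\le12\kappa\epsilon\sqrt N\cdot\sqrt\kappa.$$
Take $\kappa=\min\{c_0N,\ 1/(1200\epsilon\sqrt N)\}$ and conclude as in (a), with the roles of $A$ and $A^\top$ exchanged. ∎

As written, the algorithm of [CJST19] samples one row and one column per step, so it makes more than $n$ calls in this regime. Minibatching reduces the number of calls.

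**Proposition 3.** *For $n\ge2$ and $\epsilon\le n^{-1/2}$, $n\times n$ $\ell_1$-$\ell_1$ games can be solved with $O(\epsilon^{-1}\log n)$ calls and work $O(\epsilon^{-1}n^{3/2}\log^{3/2}n)$.*

The proof is in Appendix B. It follows that Theorem 1(a) is tight to within $O(\log^2n)$ whenever $(\log n)/n\ll\epsilon\le c/\sqrt{n\log n}$.

### 4.2 Block games

For a block game, let
$$F(x)=\max_{y\in\mathcal B}f(x,y)=\max_i|(Ax)_i|-a^\top x.$$
A gap of at most $\epsilon$ implies $F(x)\le\min_{\mathcal B}F+\epsilon$.

**Theorem 2.** *(a) For all $n$, $d$ and $\epsilon>0$, $(n,d)$-block games can be solved with $O(n^2+n^{3/2}\log(2n)/\epsilon)$ entry calls.*

*(b) There is $c>0$ such that the following holds for all $n\ge1$, $\epsilon\le c/\sqrt n$ and $d\ge(\epsilon\sqrt n)^{-3}\log(2n)$. Suppose an algorithm finds $x\in\mathcal B$ with $F(x)\le\min_{\mathcal B}F+\epsilon$ with probability at least $1/2$ on every $(n,d)$-block game. Then it makes at least $cn^{3/2}/\epsilon$ entry calls.*

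*Proof.* (a) The ball $\mathcal B$ has a distance generating function that is 1-strongly convex for the norm $\sum_j|x_j|$ and has range $\Theta=O(\log(2n))$ [NN13].

Given a reference point $x^0$, sample $j$ with probability $p_j\propto|x_j-x_j^0|$. Estimate $A(x-x^0)$ by $A_{:j}(x_j-x_j^0)/p_j$. This estimate is unbiased and uses $n$ entry calls. Each of its blocks has norm at most $\sum_j|x_j-x^0_j|$. Doing the same for $y$ gives a centered estimator with constant 1, in the sense of [CJST19, Definition 2].

Let $g$ be the gradient mapping of the game. The map $z\mapsto\langle g(z),z-u\rangle$ is affine, so Propositions 1 and 2 of [CJST19] combine as in their Corollary 1. For any $\alpha>0$, they give expected gap $O(\alpha\Theta/K)$ after $K$ outer iterations. Each iteration uses two exact gradients and $\lceil40/\alpha^2\rceil$ estimates. Take $\alpha=n^{-1/2}$ and apply Markov's inequality.

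(b) Let $k=\lfloor1/(4\epsilon\sqrt n)\rfloor$, which is large when $c$ is small. With $G$ and $b$ as in Section 3.2, set
$$A=\frac{\sqrt n}3G,\qquad a=\frac2{\sqrt k}\,b.$$
Then
$$3F(x)=\sqrt n\max_i|(Gx)_i|-\frac6{\sqrt k}b^\top x\ \ge\ |Gx|-\frac6{\sqrt k}b^\top x.\tag{10}$$

Lemma 6 of Appendix A gives an event of probability at least $0.9$. On it, the game is valid, and the point $x^\circ/\sqrt n\in\mathcal B$ shows that
$$3\min_{\mathcal B}F\le-\frac2{k\sqrt n}.$$

Let $\ell=\lfloor\theta k\rfloor$ for a small constant $\theta$, and suppose the algorithm makes at most $\ell n^2$ calls. Combine Proposition 2 with Lemma 6(ii) and $d\ge k^3$. With probability at least $0.8$, the event of Lemma 6 holds and the output satisfies
$$\frac6{\sqrt k}b^\top x\le6C_2\sqrt\theta\,|Gx|+\frac{6C_2\theta}k\Big(2|Gx|+\frac{28}{\sqrt n}\Big)\le|Gx|+\frac1{k\sqrt n}.$$
By (10), we then have $F(x)-\min_{\mathcal B}F\ge1/(3k\sqrt n)>\epsilon$.

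So the algorithm succeeds with probability at most $0.2$ on this random game. Its guarantee would give at least $0.45$. Hence it makes more than $\ell n^2$ calls, and $\ell n^2\ge cn^{3/2}/\epsilon$ for small $c$. ∎

## 5 Extensions

### 5.1 Dense matrix-vector products

**Corollary 1.** *For small $\epsilon$, every randomized algorithm that solves $\ell_1$-$\ell_1$ games of all dimensions makes $\Omega(\epsilon^{-2/3}/\log^{1/3}(1/\epsilon))$ calls in the worst case.*

*Proof.* Take $n=\lfloor(\epsilon^2\log(1/\epsilon))^{-1/3}\rfloor$. The bound in Theorem 1(a) is then $cn^3$, and each call has work at most $n^2$. ∎

The corresponding bound in [WF26] has denominator $\log^{7/3}(1/\epsilon)\log\log(1/\epsilon)$. It is stated for success probability $2/3$. This makes no difference, since one can run a solver twice and keep the pair with the smaller gap.

### 5.2 Exact gradients versus sampled rows and columns

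Suppose an algorithm for block games uses $K$ exact gradients and $T$ products with a single block row or block column. As $\alpha$ ranges over $[\epsilon,1]$, the method in Theorem 2(a) attains $KT=O(\epsilon^{-2}\log^2(2n))$, with $T/K$ of order $\alpha^{-2}$.

**Corollary 2.** *Let $d\ge\epsilon^{-3}\log(2n)$ and $1\le K\le T\le nK$. Every such algorithm that solves $(n,d)$-block games has $KT=\Omega(\epsilon^{-2})$.*

*Proof.* Let $s=\lfloor T/K\rfloor$. If $\epsilon>c/\sqrt s$, then $KT\ge s>c^2/\epsilon^2$. Otherwise, pad an $(s,d)$-block game with zeros. The algorithm can be simulated with $2Ks^2+Ts\le3Ts$ entry calls. Theorem 2(b) gives $T\ge c\sqrt s/(3\epsilon)$, and $s\ge T/(2K)$. ∎

### 5.3 Fixed sampling distributions

Carmon et al. observe that a fixed sampling distribution does not give the variance bound that their analysis needs. For block games, no other analysis can avoid this obstacle.

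Call an algorithm *oblivious* if it draws its sequence of positions $(i,j)$ in advance, from a law that depends on the game only through the norms $\|A_{ij}\|$. The vectors it submits may still be adaptive.

**Corollary 3.** *For small $\epsilon$ and $d\ge\epsilon^{-3}$, every oblivious algorithm that solves $(n,d)$-block games makes $\Omega(n^2/\epsilon)$ entry calls.*

*Proof.* Consider games in which every $A_{ij}$ has the form $A'_{ij}\oplus1$ with $\|A'_{ij}\|\le1$. All the norms equal 1, so the law of the positions is fixed. If there are $T$ calls, some position $(i,j)$ receives at most $T/n^2$ of them in expectation.

Place an arbitrary $(1,d-1)$-block game at that position, with its linear term in block $j$. Set all other $A'_{i'j'}$ to zero. Then $F(x)$ is at least the objective of the small game at the corresponding part of $x_j$, and the two minima agree.

Stop the algorithm if it tries to make more than $4T/n^2$ calls at $(i,j)$. It still succeeds with probability at least $1/2$. Theorem 2(b) with $n=1$ gives $4T/n^2\ge c/\epsilon$. ∎

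## Appendix A Standard results

### A.1 Norms of Gaussian martingales

**Lemma 5.** *Let $Y_t\in\mathbb R^d$, with $Y_0$ fixed. Suppose its increments are conditionally centered Gaussian with covariance at most $\sigma_t^2I/d$, where $\sigma_t$ is predictable. Let $m_t=|Y_0|^2+\sum_{r\le t}\sigma_r^2$. For $\mu>0$ and $0<\delta\le1$,*
$$\Pr\big(\exists t:\ m_t\le\mu\ \text{ and }\ |Y_t|^2>m_t+3\delta\mu\big)\le e^{-\delta^2d/2}.$$

*Proof.* We use the method of mixtures [RS70]. Put $s_t=m_t-m_0$. For each $\lambda\in\mathbb R^d$, the process $\exp(\lambda^\top Y_t-|\lambda|^2s_t/(2d))$ is a supermartingale. Averaging over $\lambda\sim\mathcal N(0,(\delta d/\mu)I)$ gives the supermartingale
$$M_t=\Big(1+\frac{\delta s_t}\mu\Big)^{-d/2}\exp\Big(\frac{\delta d\,|Y_t|^2}{2(\mu+\delta s_t)}\Big).$$
Except with probability $e^{-\delta^2d/2}$, we have $M_t\le e^{\delta^2d/2}M_0$ for all $t$. Taking logarithms gives $|Y_t|^2\le(1+\delta s_t/\mu)(m_t+\delta\mu)$. This is at most $m_t+3\delta\mu$ when $m_t\le\mu$. ∎

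### A.2 Gaussian matrices

**Lemma 6.** *Let $k$ be a sufficiently large integer, let $d\ge2k^3\log(2n)$, and let $G$ and $b$ be as in Section 3.2. With probability at least $0.9$, the following all hold.*

*(i) $\|G_{ij}\|\le3/\sqrt n$ for all $i,j$.*

*(ii) Every $x\in\mathcal B$ satisfies $|x|\le2|Gx|+28/\sqrt n$.*

*(iii) Some $x^\circ$ has $|x^\circ|\le1$, $b^\top x^\circ=k^{-1/2}$ and $\max_i|(Gx^\circ)_i|\le4/(k\sqrt n)$.*

*Proof.* For $N_1\ge N_2$, the singular values of a standard Gaussian $N_1\times N_2$ matrix lie within $\sqrt{N_2}+t$ of $\sqrt{N_1}$, except with probability $2e^{-t^2/2}$ [Ver12]. A union bound gives (i) and $\|G\|\le3$.

The same estimate, with a union bound over at most $2^n$ sets, shows that every set of $\lfloor n/16\rfloor$ block columns has least singular value at least $1/2$. Write $x\in\mathcal B$ as $x'+x''$, where $x'$ contains its $\lfloor n/16\rfloor$ largest blocks. Then $|x''|\le4/\sqrt n$ and $|x'|\le2(|Gx|+3|x''|)$. This proves (ii).

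For (iii), bidiagonalize $G$ starting from $v_1=b$ [Sil85]. This gives orthonormal sequences $(v_s)$ and $(u_s)$ with
$$Gv_s=\alpha_su_s+\beta_{s-1}u_{s-1},\qquad\beta_0=0,\qquad N\alpha_s^2\sim\chi^2_{N-s+1},\qquad N\beta_s^2\sim\chi^2_{N-s}.$$
Since $N\ge k^3$, all $\alpha_s$ and $\beta_s$ with $1\le s\le k$ lie within $1/(2k)$ of 1, except with probability $Cke^{-k/C}$. Put
$$x^\circ=\frac1{\sqrt k}\sum_{s=1}^k(-1)^{s-1}\Big(1-\frac{s-1}k\Big)v_s.$$
In the basis $(u_s)$, the vector $Gx^\circ$ has $k$ nonzero coefficients, each at most $2k^{-3/2}$ in absolute value. So $|Gx^\circ|\le2/k$.

The vector $x^\circ$ depends only on $G^\top G$ and $b$. By left orthogonal invariance, the direction of $Gx^\circ$ is uniform. Hence all its blocks have norm at most $2|Gx^\circ|/\sqrt n$, except with probability $Cne^{-d/C}$. For large $k$, the failure probabilities sum to at most $0.1$. ∎

## Appendix B Proof of Proposition 3

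We use the $\ell_1$-$\ell_1$ setup of [CJST19]. The norm is $\|z\|^2=\|x\|_1^2+\|y\|_1^2$. The divergence $V_z(z')$ is the sum of the two KL divergences, and the entropy has range $\Theta=2\log n$. The mapping $g(z)=(A^\top y,-Ax)$ is 1-Lipschitz.

Suppose that, for any $w_0$, we can produce a random $\bar z$ with
$$\mathbb E\max_u\big\{\langle g(\bar z),\bar z-u\rangle-\alpha V_{w_0}(u)\big\}\le0.\tag{11}$$
By [CJST19, Proposition 1], $K$ such steps and $K$ further exact gradients give expected gap at most $\alpha\Theta/K$. We obtain (11) by regularized stochastic mirror-prox.

**Gradient estimator.** Compute $g(w_0)$. Let $\hat g(w)$ be the average of $s$ fresh copies of the sampling-from-the-difference estimator. One copy estimates $A(x-x_0)$ by $\|x-x_0\|_1\operatorname{sign}([x-x_0]_j)A_{:j}$, with $j$ drawn in proportion to $|[x-x_0]_j|$, and treats $y$ in the same way.

The estimator $\hat g(w)$ is unbiased and takes two calls with $s$-sparse vectors. By Hoeffding's inequality,
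$$\mathbb E\|\hat g(w)-g(w)\|_*^2\le\sigma^2\|w-w_0\|^2,\qquad\sigma^2=\frac{C\log n}s.$$
For $\alpha\le1$, choose $s=O(\alpha^{-1}\log n)$ so that $\sigma^2\le\alpha/7$.

**Inner loop.** Let $\psi=\frac\alpha2V_{w_0}$ and $T=\lceil12/\alpha\rceil$. For $t=1,\dots,T$, set
$$z_t=\arg\min_z\big\{\langle\hat g(w_{t-1}),z\rangle+\psi(z)+3V_{w_{t-1}}(z)\big\},$$
$$w_t=\arg\min_z\big\{\langle\hat g(z_t),z\rangle+\psi(z)+3V_{w_{t-1}}(z)\big\}.$$
Add the optimality condition of $z_t$, tested at $w_t$, to that of $w_t$, tested at $u$. Strong convexity and Young's inequality give
$$\langle\hat g(z_t),z_t-u\rangle+\psi(z_t)-\psi(u)\le3V_{w_{t-1}}(u)-3V_{w_t}(u)+\tfrac16\|\hat g(z_t)-\hat g(w_{t-1})\|_*^2-\tfrac32\|z_t-w_{t-1}\|^2.$$

Let $e_t=\mathbb E\|z_t-w_0\|^2$. The variance bound and the Lipschitz property imply
$$\mathbb E\|\hat g(z_t)-\hat g(w_{t-1})\|_*^2\le9\,\mathbb E\|z_t-w_{t-1}\|^2+9\sigma^2e_t.$$
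The ghost-iterate bound ([NJLS09]; see also [CJST19, proof of Proposition 2]) with step size $1/3$ gives
$$\mathbb E\max_u\Big\{\sum_t\langle g(z_t)-\hat g(z_t),z_t-u\rangle-3V_{w_0}(u)\Big\}\le\frac16\sum_t\mathbb E\|g(z_t)-\hat g(z_t)\|_*^2\le\frac{\sigma^2}6\sum_te_t.$$
Summing over $t$ and using $\mathbb E\psi(z_t)\ge\alpha e_t/4$, we obtain
$$\mathbb E\max_u\Big\{\sum_t\langle g(z_t),z_t-u\rangle-\Big(6+\frac{\alpha T}2\Big)V_{w_0}(u)\Big\}\le\Big(\frac{5\sigma^2}3-\frac\alpha4\Big)\sum_te_t\le0.$$
The map $z\mapsto\langle g(z),z-u\rangle$ is linear, and $6/T\le\alpha/2$. So $\bar z=\frac1T\sum_tz_t$ satisfies (11).

**Complexity.** Take $\alpha=\sqrt{(\log n)/n}$. Each outer iteration makes $O(1/\alpha)$ calls, with work $O(n^2+nTs)=O(n^2)$. By Markov's inequality, $K=\lceil4\alpha\Theta/\epsilon\rceil$ iterations solve the game. For $\epsilon\le n^{-1/2}$ we have $K=O(\alpha\log n/\epsilon)$, which gives both bounds. ∎
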